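# A Short Proof of the Complexity Bounds for Convex Min-Min Problems with Smoothness and Strong Convexity in One Group of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider minimizing a jointly convex function $F(x,y)$ over a product of compact convex sets, where $x\in\mathbb R^d$ and $F$ is $L$-smooth and $\mu$-strongly convex in $y$ but possibly nonsmooth in $x$. Gladin, Alkousa, and Gasnikov showed that Vaidya's method in $x$, combined with the fast gradient method in $y$, needs $\widetilde{\mathcal O}(d)$ subgradients in $x$ and $\widetilde{\mathcal O}(d\sqrt{L/\mu})$ gradients in $y$. We give a short proof of this theorem based on one chain of three inequalities. Only the standard guarantees of the component methods are quoted, and Vaidya's theorem is used in its original form, for exact separation. The resulting error bound is linear in the errors of the interior problems, so the finite-sum version of the theorem, with accuracy in expectation, follows by averaging.

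*Keywords:* convex optimization, min-min problem, cutting plane method, Vaidya's method, fast gradient method, variance reduction

## 1. INTRODUCTION

Accelerated gradient methods [1] suit smooth convex problems of high dimension, while cutting plane methods such as Vaidya's [2] suit nonsmooth problems of low dimension. Both situations occur together in the problem

$$\min_{x\in Q_x}\min_{y\in Q_y}F(x,y). \tag{1}$$

Here $Q_x\subset\mathbb R^d$ and $Q_y\subset\mathbb R^n$ are compact and convex, $F$ is jointly convex, and each function $F(x,\cdot)$ is $L$-smooth and $\mu$-strongly convex. Examples with small $d$ come from transport equilibria and from partially regularized learning models [3].

Gladin, Alkousa, and Gasnikov [3] apply Vaidya's method to the exterior problem of minimizing $f(x)=\min_{y\in Q_y}F(x,y)$, and they solve each interior problem in $y$ by the fast gradient method. Their main result [3, Theorem 5] bounds the cost by $\widetilde{\mathcal O}(d)$ calculations of $\partial_xF$ and $\widetilde{\mathcal O}(d\sqrt{L/\mu})$ calculations of $\nabla_yF$, where $\widetilde{\mathcal O}$ hides logarithmic factors. They also treat finite sums [3, Theorem 6], using the Varag method [4]. Related papers study mixed oracles [5], problems that are smooth and strongly convex in both groups [6], and saddle point problems without accurate interior solutions [7].

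The difficulty is that a partial subgradient of $F$ at an approximate interior solution need not be a subgradient of $f$. The proof in [3] handles this in three stages.

1. The gap $\max_{y'\in Q_y}\langle\nabla_yF(x,y),y-y'\rangle$ is bounded using strong convexity and the norm of the gradient at the exact interior solution.
2. A result quoted from [8] turns this bound into a $\delta$-subgradient of $f$.
3. A result quoted from [5] shows that Vaidya's method tolerates $\delta$-subgradients.

The shortest replacement for the first two stages that we know is due to Guigues [9, Propositions 2.2 and 2.3]. It bounds the gap by taking one descent step, as in Lacoste-Julien and Jaggi [10, Theorem 2]. However, it assumes that $F$ is differentiable in both groups. To use it for (1), one must also prove that an arbitrary partial subgradient and $\nabla_yF$ form a joint subgradient, even on the boundary of $Q_y$.

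The present proof takes the descent step at a slightly displaced value of $x$. One chain of three inequalities then does the work of the first two stages, with no joint subgradients, optimality conditions, or strong convexity. The step length is fixed in advance. This avoids case distinctions and makes the bound linear in the interior error, so deterministic and randomized interior methods are covered together. The third stage is replaced by a few lines about one small ball.

The algorithms and complexity bounds belong to [3], and the descent step is that of [9, 10]. The small ball is the classical device for analyzing cutting planes [11, Chapter 2], and inexact cuts have been analyzed in [5, 12, 13]. Our contribution is the chain of inequalities (A.1) and the shorter proof that it gives.

Section 2 states the three quoted results. Section 3 gives the assumptions and the theorems. Section 4 contains two examples, and Section 5 concludes. All results of Section 3 are proved in the Appendix.

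## 2. THE METHODS USED

Throughout, $D$ is the Euclidean diameter of $Q_y$ and $0<\mu\leqslant L$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For a function $h$ on $Q_y$, we write $y_*$ for its minimizer.

### 2.1. Fast Gradient Method

**Theorem 1** [14]. *Let $h$ be convex and $L$-smooth on $Q_y$. After $M\geqslant1$ iterations from $y^0\in Q_y$, each using one gradient, the fast gradient method returns $y^M\in Q_y$ with*

$$h(y^M)-h(y_*)\leqslant\frac{4L\|y^0-y_*\|_2^2}{(M+1)^2}.$$

If $h$ is also $\mu$-strongly convex, the method is restarted every $M=\lceil4\sqrt{L/\mu}\rceil$ iterations, as in [3]. One round gives

$$\frac\mu2\|y^M-y_*\|_2^2\leqslant h(y^M)-h(y_*)\leqslant\frac\mu4\|y^0-y_*\|_2^2,$$

so the error after $p\geqslant1$ rounds is at most $2^{-p-1}\mu D^2$. Thus the number of gradients needed for accuracy $\eta$ is

$$\mathcal O\left(\sqrt{L/\mu}\,\log\left(2+\mu D^2/\eta\right)\right). \tag{2}$$

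### 2.2. Vaidya's Method

Vaidya's method searches for a point of an unknown convex set $S$ inside a known ball $\mathcal B_{\mathcal R}\subset\mathbb R^d$ of radius $\mathcal R$. It maintains a polytope, initially a simplex around $\mathcal B_{\mathcal R}$. It queries an approximate volumetric center $x^k$ of the polytope, receives a vector $g^k\neq0$, and updates the polytope. Making $N$ queries requires $\mathcal O(N)$ inversions of $d\times d$ matrices.

**Theorem 2** ([2]; see also [11, Section 2.3]). *For $0<r\leqslant\mathcal R$ there is an integer $N(r)=\mathcal O\big(d\log(2d\mathcal R/r)\big)$ with the following property. Let $S\subseteq\mathcal B_{\mathcal R}$ be a convex set containing an open ball of radius $r$. Suppose that each query $x^k\notin S$ is answered by an arbitrary nonzero vector $g^k$ such that $\langle g^k,x-x^k\rangle\leqslant0$ for all $x\in S$. Then one of the first $N(r)$ queries belongs to $S$.*

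This theorem involves neither an objective function nor an inexact oracle.

### 2.3. Accelerated Gradient Method with Variance Reduction

**Theorem 3** [4, Theorem 2]. *Let $h=\frac1m\sum_{i=1}^mh_i$ be $\mu$-strongly convex on $Q_y$, where each $h_i$ is convex and $L_i$-smooth. Put $L=\frac1m\sum_{i=1}^mL_i$, and let*

$$D_0\geqslant2\big(h(y^0)-h(y_*)\big)+\tfrac32L\|y^0-y_*\|_2^2. \tag{3}$$

*Started at $y^0\in Q_y$, Varag returns a random point $y\in Q_y$ with $\mathbb E\,h(y)-h(y_*)\leqslant\eta$ after*

$$\mathcal O\left(\big(m+\sqrt{mL/\mu}\big)\log\left(2+D_0/\eta\right)\right) \tag{4}$$

*calculations of gradients of the terms $h_i$.*

The estimate in [4] has three regimes, and (4) is an upper bound for each of them.

## 3. STATEMENT OF THE PROBLEM AND THE RESULTS

Let $Q_x$ and $Q_y$ be nonempty compact convex sets. Let $F$ be jointly convex on $Q_x\times Q_y$, and let $F(x,\cdot)$ be $L$-smooth and $\mu$-strongly convex on $Q_y$ for every $x\in Q_x$. The function

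$$f(x)=\min_{y\in Q_y}F(x,y)$$

is convex. Let $x_*$ be a solution of the exterior problem and put $f_*=f(x_*)$. A feasible pair $(\hat x,\hat y)$ is an *$\varepsilon$-solution* of (1) if $F(\hat x,\hat y)-f_*\leqslant\varepsilon$. A random feasible pair is a *stochastic $\varepsilon$-solution* if this inequality holds in expectation.

As in [3, Theorem 2], the constants $\rho,\mathcal R,B>0$ satisfy

$$\mathcal B_\rho\subseteq Q_x\subseteq\mathcal B_{\mathcal R},\qquad f(x)-f_*\leqslant B\quad\forall x\in Q_x,$$

where $\mathcal B_\rho$ is a ball of radius $\rho$. If $Q_x$ has empty interior, we work in its affine hull.

At any feasible pair, a calculation of $\partial_xF$ returns an arbitrary subgradient of $F(\cdot,y)$ at $x$, together with the value $F(x,y)$. As usual in Vaidya's method, values serve only to select the best query. Projections onto $Q_y$ and separation from $Q_x$ are available and, as in [3], are not counted.

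Given $\varepsilon>0$, set

$$\alpha=\frac{\varepsilon}{\varepsilon+2B},\qquad t=\frac{\varepsilon}{\varepsilon+2LD^2},\qquad N=N(\alpha\rho)=\mathcal O\left(d\log\frac{2d\mathcal R}{\alpha\rho}\right)=\widetilde{\mathcal O}(d). \tag{5}$$

Both approaches of [3] have the following form.

**Algorithm 1.** Run Vaidya's method for at most $N$ queries, answering the query $x^k$ as follows.

1. If $x^k\notin Q_x$, answer with $g^k\neq0$ such that $\langle g^k,x-x^k\rangle\leqslant0$ for all $x\in Q_x$.
2. If $x^k\in Q_x$, compute an approximate minimizer $y^k\in Q_y$ of $F(x^k,\cdot)$ and answer with $g^k\in\partial_xF(x^k,y^k)$. If $g^k=0$, stop.

*Output:* the pair $(\hat x,\hat y)$ with the least value of $F$ among the pairs $(x^k,y^k)$.

Let $\eta_k=F(x^k,y^k)-f(x^k)\geqslant0$ be the error of the $k$th interior solution. Put $\eta_k=0$ if the $k$th query is not made or lies outside $Q_x$.

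The analysis consists of two assertions, neither of which uses strong convexity. The first concerns a single cut.

**Assertion 1.** *For all $x,x'\in Q_x$, $y\in Q_y$, $g\in\partial_xF(x,y)$, and $t\in(0,1]$,*

$$F(x,y)+\langle g,x'-x\rangle\leqslant f(x')+\frac{F(x,y)-f(x)}{t}+\frac{tLD^2}{2}. \tag{6}$$

So if a cut made at an accurate interior solution discards a nearly optimal point $x'$, then the pair $(x,y)$ is itself nearly optimal. The second assertion applies this to the whole run.

**Assertion 2.** *With the parameters (5), and for any choice of the points $y^k\in Q_y$, the output of Algorithm 1 is defined and satisfies*

$$F(\hat x,\hat y)-f_*\leqslant\frac{3\varepsilon}{4}+\frac1t\max_{1\leqslant k\leqslant N}\eta_k. \tag{7}$$

**Approach 1** (the main case). In Algorithm 1, compute each $y^k$ by the restarted fast gradient method with accuracy $\eta=t\varepsilon/4$.

**Theorem 4** (Theorem 5 of [3]). *Under the assumptions of this section, Approach 1 returns an $\varepsilon$-solution of (1). It uses $\mathcal O(N)=\widetilde{\mathcal O}(d)$ calculations of $\partial_xF$ and inversions of $d\times d$ matrices, and*

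$$\mathcal O\left(N\sqrt{\frac L\mu}\,\log\left(2+\frac{LD^2}{\varepsilon}\right)\right)=\widetilde{\mathcal O}\left(d\sqrt{\frac L\mu}\right)$$

*calculations of $\nabla_yF$.*

The next statement is not needed for the complexity bounds. It shows that (6) also contains the $\delta$-subgradient theorem of [3].

**Corollary.** *If $\eta>0$ and a feasible pair satisfies $F(x,y)-f(x)\leqslant\eta$, then for every $g\in\partial_xF(x,y)$,*

$$f(x')\geqslant f(x)+\langle g,x'-x\rangle-D\sqrt{2L\eta}\qquad\forall x'\in Q_x.$$

**Remark.** The error term in [3, Theorem 4] is $\big(LD+\|\nabla_yF(x,y(x))\|_2\big)\sqrt{2\eta/\mu}$, where $y(x)$ is the exact interior solution. It is at least $\sqrt{L/\mu}$ times the term above. For $F$ differentiable in both groups, the corollary also follows from the calculations in [9].

### 3.1. Minimizing a Sum of Many Functions

Suppose in addition that

$$F(x,y)=\frac1m\sum_{i=1}^mF_i(x,y),\qquad L=\frac1m\sum_{i=1}^mL_i,$$

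where each $F_i$ is jointly convex and $L_i$-smooth in $y$. The oracles now apply to the individual terms. Strong convexity is required only of $F(x,\cdot)$.

**Approach 2** (the finite-sum case). In Algorithm 1, compute each $y^k$ by Varag, with fresh randomness and expected accuracy $\eta=t\varepsilon/(4N)$. Take $g^k$ to be the mean of partial subgradients of the $F_i$.

Let $D_0$ satisfy (3) for all interior runs. One can always arrange $D_0=4LD^2$ by starting Varag after one fast gradient iteration. That iteration costs $m$ gradients and, by Theorem 1, leaves an error of at most $LD^2$.

**Theorem 5** (Theorem 6 of [3]). *Under these assumptions, Approach 2 returns a stochastic $\varepsilon$-solution of (1). It uses at most $mN=\widetilde{\mathcal O}(md)$ calculations of $\partial_xF_i$, $\widetilde{\mathcal O}(d)$ inversions of $d\times d$ matrices, and*

$$\mathcal O\left(N\left(m+\sqrt{\frac{mL}{\mu}}\right)\log\left(2+\frac{ND_0}{t\varepsilon}\right)\right)=\widetilde{\mathcal O}\left(md+d\sqrt{\frac{mL}{\mu}}\right)$$

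*calculations of $\nabla_yF_i$. For $\beta\in(0,1)$, running it with $\beta\varepsilon$ in place of $\varepsilon$ gives an $\varepsilon$-solution with probability at least $1-\beta$.*

The statement in [3] leaves the probabilistic meaning of the accuracy implicit. Theorem 5 covers both usual meanings.

## 4. EXAMPLES

**Example 1.** Smoothness in $y$ matters for the validity of the cuts, even when the interior problem is solved exactly. Take $F(x,y)=|x-y|+y^2$ on $[-1,1]^2$. For $|x|\leqslant1/2$, the interior solution is $y=x$ and $f(x)=x^2$. At $x=y=1/4$ the oracle may return $g=0$, although $x$ is not optimal.

**Example 2.** The constant in the corollary cannot be reduced. Take $F(x,y)=\frac L2(y-x)^2$ on $[a-D,a]^2$, where $0<a<D$, so that $f\equiv0$. At $(x,y)=(0,a)$ we have $\eta=La^2/2$ and $g=-La$. For $x'=a-D$,

$$f(x)+g\,(x'-x)-f(x')=La(D-a)=\left(1-\frac aD\right)D\sqrt{2L\eta},$$

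and $a/D$ can be arbitrarily small.

## 5. CONCLUSIONS

For jointly convex problems on compact convex sets that are smooth and strongly convex in $y$, both complexity theorems of [3] follow from inequality (6) and the standard guarantees of the component methods. Joint convexity and smoothness in $y$ justify the cuts, while strong convexity affects only the cost of the interior problems. Since (7) holds for every run, any other interior method with an accuracy guarantee, deterministic or in expectation, can be substituted.

## APPENDIX

**Proof of Assertion 1.** Choose $y'\in Q_y$ with $F(x',y')=f(x')$. For $s\in(0,1]$, put $x_s=x+s(x'-x)$ and $y_s=y+s(y'-y)$. Then

$$\begin{aligned}
\frac{F(x_s,y_t)-F(x_s,y)}{t}-\frac{tLD^2}{2}
&\leqslant\big\langle\nabla_yF(x_s,y),\,y'-y\big\rangle\\
&\leqslant\frac{F(x_s,y_s)-F(x_s,y)}{s}\\
&\leqslant f(x')-F(x,y)-\langle g,x'-x\rangle.
\end{aligned}\tag{A.1}$$

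The first inequality is the $L$-smoothness of $F(x_s,\cdot)$, and the second is its convexity. The third combines joint convexity, $F(x_s,y_s)\leqslant(1-s)F(x,y)+sf(x')$, with the subgradient inequality $F(x_s,y)\geqslant F(x,y)+s\langle g,x'-x\rangle$.

Let $s\to0$ with $t$ fixed. For each $v\in Q_y$ we have $F(x_s,v)\to F(x,v)$, because the convex function $s\mapsto F(x_s,v)$ lies between a supporting line at $0$ and its chord. Since $F(x,y_t)\geqslant f(x)$, the two ends of (A.1) give (6). ■

**Proof of Assertion 2.** The set $S=(1-\alpha)x_*+\alpha\operatorname{int}\mathcal B_\rho$ is an open ball of radius $\alpha\rho$ contained in $Q_x$. By convexity, $f\leqslant f_*+\alpha B\leqslant f_*+\varepsilon/2$ on $S$.

There are a query $x^k$ and a point $x'\in S$ such that

$$\langle g^k,x'-x^k\rangle\geqslant0. \tag{A.2}$$

Otherwise no $g^k$ would vanish, so all $N$ queries would be made, and each $x^k$ would lie outside $S$ and be separated from it by $g^k$. This contradicts Theorem 2.

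The query in (A.2) lies in $Q_x$, since an answer of the first kind satisfies $\langle g^k,x-x^k\rangle<0$ throughout the interior of $Q_x$. Hence the output is defined, and (6), (A.2), and (5) give

$$F(\hat x,\hat y)\leqslant F(x^k,y^k)\leqslant f(x')+\frac{\eta_k}{t}+\frac{tLD^2}{2}\leqslant f_*+\frac\varepsilon2+\frac{\eta_k}{t}+\frac\varepsilon4.\qquad■$$

**Proof of Theorem 4.** Every $\eta_k$ is at most $t\varepsilon/4$, so the right-hand side of (7) is at most $\varepsilon$. There are at most $N$ queries and $\mathcal O(N)$ inversions. Each query needs at most one calculation of $\partial_xF$ and one interior run. The cost of that run is (2), where

$$\frac{\mu D^2}{\eta}\leqslant\frac{4LD^2}{\varepsilon}\left(1+\frac{2LD^2}{\varepsilon}\right).$$

This gives the stated counts. ■

**Proof of the Corollary.** By (6), for every $t\in(0,1]$,

$$f(x)+\langle g,x'-x\rangle-f(x')\leqslant\left(\frac1t-1\right)\eta+\frac{tLD^2}{2}.$$

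Take $t=\sqrt{2\eta/(LD^2)}$ if $2\eta<LD^2$, and $t=1$ otherwise. In both cases the right-hand side is at most $D\sqrt{2L\eta}$. ■

**Proof of Theorem 5.** The mean of partial subgradients of the $F_i$ is a partial subgradient of $F$, so (7) holds for every run. Theorem 3, applied conditionally on the history before the $k$th interior run, gives $\mathbb E\eta_k\leqslant t\varepsilon/(4N)$. Therefore

$$\mathbb E\,F(\hat x,\hat y)-f_*\leqslant\frac{3\varepsilon}{4}+\frac1t\sum_{k=1}^N\mathbb E\eta_k\leqslant\varepsilon.$$

There are at most $N$ queries and $\mathcal O(N)$ inversions. Each query needs at most $m$ partial subgradients and one interior run of cost (4), which gives the stated counts. The last claim is Markov's inequality for the nonnegative variable $F(\hat x,\hat y)-f_*$. ■
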